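# Multiclass Active Search with Unknown Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiclass active search, a concave utility sets the balance between finding many targets and finding diverse ones. Users can rarely state this utility, so we ask how well one search can serve every utility at once. Committing to a utility is costly: whichever concave reward is chosen, its Bayesian optimal policy can lose a factor of order $T^{1/3}$ under another, where $T$ is the budget. We give a simple policy that does exponentially better. It ignores a random number of the most frequently found classes and queries the point most likely to belong to any other target class. With $K$ target classes and $N=\min\{K,T\}$, it loses a factor of at most $(1+o(1))\ln N/\ln\ln N$, simultaneously for every symmetric monotone submodular utility of the class counts. This holds against the optimal policy when labels are independent, and against the best batch under any model. No policy can improve the leading constant. Against the optimal policy under arbitrary models, we determine the worst-case loss factor for sums of concave rewards to within an additive $1/4$. It is $\frac14\ln T+O(1)$.

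## 1 Introduction

A screening campaign often outlives the objective it was designed for. A chemist who asked for as many active compounds as possible may later want one compound from each of many families. A fraud team may pass its findings to analysts who disagree about the worth of a repeat case. In both settings labels are expensive, and the search cannot be rerun for each preference. *Active search* (AS) is the study of how to spend a labeling budget on finding such rare, valuable points (Garnett et al., 2012).

Most work on AS values all discoveries equally (Jiang et al., 2017, 2019). Most relevant here, Nguyen and Garnett (2023) introduced a multiclass version in which each class earns a concave reward, and designed a nonmyopic policy that takes the reward as input. They observed that policies tuned for logarithmic and square root rewards did well under each other's objective. They suggested that this is because concave utilities favor similar data sets.

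This raises the question of whether the utility needs to be specified at all. In this work, we determine how much is lost by a search that must be good for every utility with diminishing returns.

We first show that the agreement seen in experiments does not hold in the worst case: every default reward loses a polynomial factor under some other reward. We then prove lower bounds that apply to all policies, whatever their running time. Finally, we give an efficient policy that uses only the order of the class counts and matches our lower bound for independent labels, including its leading constant. Its guarantee covers a larger family than sums of concave rewards, and it need not know the budget or the number of classes.

## 2 Problem Definition

We are given a pool of $n$ points with hidden labels $y_x\in\{0,1,\dots,K\}$. Label $0$ is uninteresting, and the others are *target* classes. A *model* is a joint distribution of the labels, and $p_c(x\mid\mathcal D)$ is the posterior probability that $y_x=c$ given data $\mathcal D$. A policy, possibly randomized, queries distinct points one at a time. The vector $\mathbf m_t\in\mathbb N^K$ counts the targets found in each class after $t$ queries. The budget is $T\le n$.

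For a utility $U:\mathbb N^K\to[0,\infty)$, write $\Delta_c(\mathbf m)=U(\mathbf m+\mathbf e_c)-U(\mathbf m)$. Let $\mathcal U$ be the family of utilities that vanish at $\mathbf 0$, are invariant under permuting coordinates, and have diminishing returns:
$$0\le\Delta_c(\mathbf m')\le\Delta_c(\mathbf m)\quad\text{whenever }\mathbf m\le\mathbf m'.$$
These are the monotone submodular utilities that depend only on class counts and ignore class names. Adding targets one at a time gives
$$U(\mathbf a+\mathbf b)\le U(\mathbf a)+U(\mathbf b),\qquad U(\mathbf a+\mathbf b)\le U(\mathbf a)+\sum_c b_c\,\Delta_c(\mathbf a).\tag{1}$$

The subfamily $\mathcal S$ consists of the sums $U_f(\mathbf m)=\sum_c f(m_c)$, where $f$ is nondecreasing and concave and $f(0)=0$. It contains the utilities in the experiments of Nguyen and Garnett, and the *capped* utilities
$$\phi_k(\mathbf m)=\sum_c\min\{m_c,k\}.$$
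The family $\mathcal U$ also contains examples such as $\min\{20,\phi_1\}$ and $\ln(1+\sum_c\sqrt{m_c})$.

Some symmetry is necessary. If the pool holds $T$ known members of every class and the user may care about just one class, every policy loses a factor of $K$.

### 2.1 The Bayesian Optimal Policy

Let $V(\pi,U)=\mathbb E[U(\mathbf m_T)]$ be the value of policy $\pi$. Let $\mathrm{OPT}(U)$ be the value of the optimal policy for $U$, and $\mathrm{BATCH}(U)$ that of the best fixed set of $T$ points. The *one-step* policy for $U$ always maximizes the expected gain of the next query.

The *price* of $\pi$ over a family of utilities is the smallest $\rho$ such that
$$\mathrm{OPT}(U)\le\rho\,V(\pi,U)\quad\text{for every $U$ in the family.}$$
The policy may depend on the model but not on $U$.

The following standard decomposition will be useful. Put $\sigma_k=f(k)-f(k-1)$ for $k\le T$, and $\sigma_{T+1}=0$. Then for $0\le m\le T$,
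$$f(m)=\sum_{k=1}^T(\sigma_k-\sigma_{k+1})\min\{m,k\},\tag{2}$$
with nonnegative coefficients. As $V$ is linear in $U$ and $\mathrm{OPT}$ is subadditive, the price over $\mathcal S$ equals the price over $\phi_1,\dots,\phi_T$.

The natural approach is to choose a default reward and optimize it. Even exact optimization does not make this safe.

**Theorem 2.1.** *Let $U_g\in\mathcal S$ with $g(1)>0$, where $g$ may depend on $T$. There is a model with independent labels and $K=T+1$ in which every optimal policy for $U_g$, and the one-step policy for $U_g$, has price at least $T^{1/3}/6$ over $\mathcal S$. Conversely, there is a $g$ whose one-step policy has price at most $3\lceil T^{1/3}\rceil$ over $\mathcal S$ in every model with independent labels.*

The proof is in Appx. C. There we also show that the optimal policy for the square root can lose $\Omega(\sqrt T/\log T)$ under the logarithm, and that the reverse loss can be $\Omega(T^{1/6})$.

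### 2.2 Hardness of Simultaneous Approximation

We next consider all policies, with no limit on computation. Asymptotic statements refer to $N=\min\{K,T\}\to\infty$.

**Theorem 2.2.** *There is a model with independent labels in which every policy $\pi$ satisfies, for some $k$,*
$$\mathrm{BATCH}(\phi_k)\ \ge\ (1-o(1))\,\frac{\ln N}{\ln\ln N}\;V(\pi,\phi_k).$$

The model offers a sequence of point types, each with a lower hit rate and many more classes than the one before. Each type is best for one cap and of little use for the others. The proof is in Appx. A.

Dependence between labels raises the price. Define
$$\Lambda_T=\sum_{j=1}^T\big(\sqrt j-\sqrt{j-1}\big)^2 .$$
For $j\ge2$ the $j$th term lies between $\frac1{4j}$ and $\frac14\ln\frac j{j-1}$, so $\frac34+\frac14\ln T\le\Lambda_T\le1+\frac14\ln T$.

**Theorem 2.3.** *In every model, some policy has price at most $\Lambda_T$ over $\mathcal S$. In some model with a single target class, every policy has price at least $\Lambda_T-\frac14$ over $\mathcal S$.*

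With one class, the disagreement between utilities concerns risk: some prefer a likely small find, and others an unlikely large one. The proof is in Appx. B.

The policy in Theorem 2.3 randomizes over exact optimal policies and is not efficient. Even for a known utility, Nguyen and Garnett rule out efficient constant-factor approximation of $\mathrm{OPT}$ in their inference model. We will therefore compare our efficient policy with $\mathrm{OPT}$ under independent labels, and with $\mathrm{BATCH}$ in general.

## 3 Efficient Utility-Free Approximation

A search for $\phi_k$ should ignore the classes already found $k$ times. Whatever $k$ is, these are the $j$ most frequently found classes for some $j$. We can thus guess $j$ instead of guessing the utility.

The guess can be coarse. Ignoring $\beta j$ classes instead of $j$ gives up at most $\beta jk$, while $jk$ is already in hand. We now extend this reasoning to all of $\mathcal U$.

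### 3.1 Making a Single Query

Fix an integer $\beta\ge2$. When $d$ distinct target classes have been found, the *cutoffs* are
$$\mathcal J(d)=\{0,d\}\cup\{\beta^i: i\ge1,\ \beta^i<d\}.$$
Cutoff $0$ will seek any target, and cutoff $d$ will seek a new class.

**Lemma 3.1.** *Let $U\in\mathcal U$, and let $m_1\ge\dots\ge m_K$ have $d$ nonzero entries. Put $\theta_j=\min_{c>j}\Delta_c(\mathbf m)$ for $j<K$, and $\theta_K=0$. For every $\mathbf z\in\mathbb N^K$,*
$$U(\mathbf m+\mathbf z)\le\beta\,U(\mathbf m)+\sum_{j\in\mathcal J(d)}\theta_j\sum_{c>j}z_c .$$

*Proof.* Stretch $\mathbf m$ by setting $\bar m_r=m_{\lceil r/\beta\rceil}$ for $1\le r\le K$. Then $\bar{\mathbf m}\ge\mathbf m$. Splitting the coordinates by residue modulo $\beta$ writes $\bar{\mathbf m}$ as a sum of $\beta$ vectors. Each is a permutation of a vector that is at most $\mathbf m$. By symmetry, monotonicity and (1),
$$U(\bar{\mathbf m})\le\beta\,U(\mathbf m).\tag{3}$$

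We claim that
$$m_c\le\bar m_r\quad\Longrightarrow\quad\Delta_r(\bar{\mathbf m})\le\Delta_c(\mathbf m).\tag{4}$$
Form a permutation $\tilde{\mathbf m}$ of $\mathbf m$ by placing $m_c$ in position $r$ and the other entries, in decreasing order, in the other positions. The $i$th of these other entries is at most $m_i$ and lands in position $i$ or $i+1$. Since $\lceil(i+1)/\beta\rceil\le i$, we have $\bar m_i\ge\bar m_{i+1}\ge m_i$. Hence $\tilde{\mathbf m}\le\bar{\mathbf m}$, and $\Delta_r(\bar{\mathbf m})\le\Delta_r(\tilde{\mathbf m})=\Delta_c(\mathbf m)$. This proves (4).

Let $j(r)$ be the largest cutoff less than $r$, and take any $c>j(r)$. If $j(r)=d$, then $m_c=0\le\bar m_r$. Otherwise the next cutoff is at least $r$ and at most $\beta(j(r)+1)$. Then $\lceil r/\beta\rceil\le j(r)+1\le c$, and again $m_c\le\bar m_r$. By (4), $\Delta_r(\bar{\mathbf m})\le\theta_{j(r)}$.

Now (1) and (3) give
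$$U(\mathbf m+\mathbf z)\le U(\bar{\mathbf m}+\mathbf z)\le\beta\,U(\mathbf m)+\sum_r z_r\,\theta_{j(r)}.$$
Every term of the last sum appears in the double sum of the lemma, whose terms are all nonnegative. ∎

The second ingredient is the usual comparison step for greedy policies. Call a *comparator* either a fixed set of $T$ points or, if labels are independent, any policy with budget $T$. We run it on the same labels as our policy, with its own random choices. Let $X^*$ be the set it queries and $\mathbf m^*$ its count vector.

**Lemma 3.2.** *Let $\mathcal H$ be the history of a policy that has collected $\mathcal D$ and has not exhausted the pool. Let $z_c$ count the class-$c$ points of $X^*$ outside $\mathcal D$. For every set $S$ of target classes determined by $\mathcal H$,*
$$\mathbb E\Big[\sum_{c\in S}z_c\ \Big|\ \mathcal H\Big]\le T\max_{x\notin\mathcal D}\sum_{c\in S}p_c(x\mid\mathcal D).$$

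*Proof.* For $x\notin\mathcal D$, the event $x\in X^*$ is independent of $y_x$ given $\mathcal H$. This is trivial for a fixed set. With independent labels, it holds because the event is determined by the other labels and the comparator's random choices. The left side therefore equals
$$\sum_{x\notin\mathcal D}\Pr(x\in X^*\mid\mathcal H)\sum_{c\in S}p_c(x\mid\mathcal D),$$
and $|X^*|\le T$. ∎

### 3.2 Completing the Algorithm

We call the resulting policy *skip-the-top search* (STS).

> **Algorithm 1** One iteration of STS
>
> **inputs** observations $\mathcal D$, base $\beta$
>
> 1. Rank the $d$ target classes seen so far by decreasing count.
> 2. Draw $j$ uniformly from $\mathcal J(d)$.
> 3. Query the unlabeled point most likely to be a target outside the top $j$ classes.

**Theorem 3.3.** *Run STS for $t$ queries, where $2\le t\le n$ and $K\ge2$. Let $J=1+\lceil\log_\beta\min\{K,t\}\rceil$. In every model, and for every $U\in\mathcal U$,*
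$$\mathrm{BATCH}(U)\le\Big(\beta+\frac{JT}{t}\Big)\,\mathbb E[U(\mathbf m_t)].$$
*If the labels are independent, the same bound holds for $\mathrm{OPT}(U)$.*

*Proof.* Take a comparator attaining the benchmark $B$, and write $V_\tau=\mathbb E[U(\mathbf m_\tau)]$. Condition on the history $\mathcal H$ after $\tau<t$ queries. Number the classes in the order used by STS, with unseen classes last. Define $\theta_j$ as in Lemma 3.1 for $\mathbf m=\mathbf m_\tau$, and put
$$q_j=\max_{x\notin\mathcal D}\sum_{c>j}p_c(x\mid\mathcal D).$$

With cutoff $j$, the next query finds a class $c>j$ with probability $q_j$, and then gains at least $\theta_j$. There are at most $J$ cutoffs, because $d\le\min\{K,t\}$. Hence
$$\mathbb E[U(\mathbf m_{\tau+1})-U(\mathbf m_\tau)\mid\mathcal H]\ge\frac1J\sum_{j\in\mathcal J(d)}\theta_jq_j .\tag{5}$$
With $\mathbf z$ as in Lemma 3.2, we have $\mathbf m^*\le\mathbf m_\tau+\mathbf z$. The two lemmas give
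$$\mathbb E[U(\mathbf m^*)\mid\mathcal H]\le\beta\,U(\mathbf m_\tau)+T\sum_{j\in\mathcal J(d)}\theta_jq_j .\tag{6}$$
Combining (5) and (6) and taking expectations,
$$B\le\beta V_\tau+JT\,(V_{\tau+1}-V_\tau).$$
Average over $\tau=0,\dots,t-1$, using $V_0=0$ and $V_\tau\le V_t$. ∎

Take $t=T$ and $\beta=\lceil\ln N/(\ln\ln N)^2\rceil$. Then $\beta=o(\ln N/\ln\ln N)$ and $J=(1+o(1))\ln N/\ln\ln N$. Together with Theorem 2.2, this gives our main result.

**Corollary 3.4.** *With independent labels, the best possible worst-case price, over either $\mathcal S$ or $\mathcal U$, is*
$$(1+o(1))\,\frac{\ln N}{\ln\ln N},$$
*and STS attains it. The same holds for arbitrary models when the benchmark is $\mathrm{BATCH}$.*

Extra queries can be traded for a smaller factor. With $\beta=2$ and $t=T(1+\lceil\log_2K\rceil)$, STS is within a factor of $3$ of the budget-$T$ benchmark for every utility. When $K\le T$, Appx. A shows that any constant factor requires $t=\Omega(T\log K)$.

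### 3.3 Implementation

The score in step 3 equals $1-p_0(x\mid\mathcal D)-\sum_{c\le j}p_c(x\mid\mathcal D)$. It involves only the uninteresting class and classes already seen, and an iteration evaluates $O(n(d+1))$ probabilities. STS can be run with any classifier, but the guarantee assumes that the probabilities come from a joint distribution.

With $\beta=4$, the factor $\beta+J$ is at most $7$ for the 14 target classes in the largest drug discovery setting of Nguyen and Garnett. It is at most $15$ for a million classes.

Neither $K$ nor $T$ need be known. We may reset $\beta$ in each iteration to $\lceil\ln d/(\ln\ln d)^2\rceil$, using $\beta=2$ while $d<16$. The proof of Theorem 3.3 then applies with the largest values of $\beta$ and $|\mathcal J(d)|$ over $d\le N$, which have the same asymptotics as before. Appx. D extends the guarantee to points with several labels.

## 4 Related Work

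Nguyen and Garnett (2023) introduced the multiclass problem and studied misspecified utilities experimentally. They named an unknown number of classes and multilabel data as open directions. We know of no earlier guarantee for AS that holds across utilities.

For a known utility and independent labels, the one-step policy obtains a $1-1/e$ fraction of the optimum (Golovin and Krause, 2011; Asadpour and Nazerzadeh, 2016). Lemma 3.2 and the final averaging in Theorem 3.3 follow these analyses, which build on Nemhauser et al. (1978). Barman et al. (2021) give tight ratios for deterministic coverage with a known concave reward. The new step here is Lemma 3.1, which replaces the unknown marginal gains with a few rank cutoffs.

Closest to our question is simultaneous optimization. Goel and Meyerson (2006) approximate all symmetric concave objectives over a known convex set, within a factor logarithmic in a measure of how uneven that set is. See also Cho and Goel (2006) and Goel et al. (2009). Their family contains $\mathcal S$, along with objectives such as $\min_c m_c$ that are not submodular. For sums of concave rewards, Appx. D gives a sharp bound in their setting that is sublogarithmic and depends only on the dimension. Reducing to capped functions and hedging over geometric scales are standard ideas in this area (Goel and Estrin, 2003).

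Simultaneous guarantees have also been studied in online allocation. Barman et al. (2022) approximate all generalized means with exponent at most one within $O(\sqrt K\log K)$, for $K$ agents with normalized values. Their algorithm stops serving agents at geometrically spaced *values*, whereas STS cuts by *rank*. Banerjee et al. (2026) use majorization to analyze online allocation for Schur-concave objectives. These works concern the division of goods rather than queries with hidden, dependent outcomes.

## 5 Conclusion

We determined the cost of searching without knowing how quickly returns diminish. The best fixed reward loses a factor of order $T^{1/3}$ under one-step search, and exact planning cannot beat that order. A policy that uses only the ranking of the classes loses $(1+o(1))\ln N/\ln\ln N$ under independent labels, which is optimal. Under arbitrary dependence, the price for sums of concave rewards is $\frac14\ln T+O(1)$.

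Our results are worst-case guarantees, and we have not tested STS empirically. The exact price for small $K$ remains open, as does the price over all of $\mathcal U$ under arbitrary dependence.

## A Hardness with Independent Labels

We prove Theorem 2.2, allowing the policy $t\ge T$ queries. Take integers $\beta,\gamma\ge2$ and set
$$J=1+\lfloor\log_{\gamma\beta}N\rfloor.$$
Choose disjoint groups of classes $G_0,\dots,G_{J-1}$ with $|G_i|=\beta^i$. They use at most $(\gamma\beta)^{J-1}\le K$ classes.

The pool has $t$ points of each type $i$, with independent labels. A type-$i$ point is a target with probability $\gamma^{-i}$, and its class is then uniform in $G_i$. Put
$$\mu_i=T(\gamma\beta)^{-i}\ge1,\qquad k_i=\lceil\gamma\mu_i\rceil\le2\gamma\mu_i .$$

**Observation A.1.** $\mathrm{BATCH}(\phi_{k_i})\ge\big(1-\frac1{2\gamma}\big)T\gamma^{-i}$.

Query $T$ points of type $i$. The count $Z$ of a class in $G_i$ is binomial with mean $\mu_i$, so $\mathbb E[Z^2]\le\mu_i+\mu_i^2\le2\mu_i^2$. Since $\min\{Z,k\}\ge Z-Z^2/(4k)$, each of the $\beta^i$ classes contributes at least $\mu_i(1-\frac1{2\gamma})$ in expectation.

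**Observation A.2.** *If a policy makes $t_l$ queries of type $l$ in expectation, then*
$$\frac{\mathbb E[\phi_{k_i}(\mathbf m_t)]}{T\gamma^{-i}}\le\frac{2\gamma}{\beta-1}+\sum_{l\ge i}\gamma^{i-l}\,\frac{t_l}{T}.$$

The groups before $G_i$ hold at most $\beta^i/(\beta-1)$ classes, each worth at most $k_i$. For $l\ge i$, the expected number of discoveries in $G_l$ is $t_l\gamma^{-l}$, by independence.

Average Observation A.2 over $i$ and use $\sum_lt_l=t$. With Observation A.1, this shows that for some $i$,
$$\frac{\mathbb E[\phi_{k_i}(\mathbf m_t)]}{\mathrm{BATCH}(\phi_{k_i})}\le\frac{2\gamma}{2\gamma-1}\left(\frac{2\gamma}{\beta-1}+\frac{\gamma}{\gamma-1}\cdot\frac t{JT}\right).\tag{7}$$

Take $t=T$, $\gamma=\lceil\ln\ln N\rceil$ and $\beta=1+\lceil\gamma\ln N\rceil$. Then $J=(1+o(1))\ln N/\ln\ln N$ and $2\gamma/(\beta-1)\le2/\ln N=o(1/J)$. The right side of (7) is $(1+o(1))/J$, which proves Theorem 2.2. ∎

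For the budget bound in Sect. 3.2, fix an integer $\rho\geq1$ and take $\gamma=2$ and $\beta=11\rho+1$. The right side of (7) is then at most $\frac1{2\rho}+\frac{8t}{3JT}$. A factor of $\rho$ therefore requires $t\ge3JT/(16\rho)=\Omega(T\log N)$.

## B The Price under Arbitrary Models

We prove Theorem 2.3.

**Upper bound.** Let $\pi_k$ be optimal for $\phi_k$, with value $v_k$, and set $v_0=0$. We may assume $v_1>0$, since otherwise no target can be found.

Let $h$ be the least concave majorant of $v$ on $\{0,\dots,T\}$. It is nondecreasing because $v$ is. By (2),
$$h_k=\sum_{j=1}^Tb_j\min\{j,k\},\qquad b_j\ge0.$$
A coefficient $b_j$ is positive only at a corner of $h$ or at $j=T$. At such points $h_j=v_j$.

Put $w_j=jb_j/h_j$ and $W=\sum_jw_j$. Let $\pi$ run $\pi_j$ with probability $w_j/W$. Since $\phi_k\ge\min\{1,k/j\}\,\phi_j$,
$$V(\pi,\phi_k)\ge\frac1W\sum_jw_jv_j\frac{\min\{j,k\}}j=\frac{h_k}W\ge\frac{v_k}W .$$
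So $\pi$ has price at most $W$.

We have $b_j=2h_j-h_{j-1}-h_{j+1}$ for $j<T$, and $b_T=h_T-h_{T-1}$. Regrouping terms and applying the AM–GM inequality,
$$W=1+\sum_{j=2}^T\Big(2j-1-j\frac{h_{j-1}}{h_j}-(j-1)\frac{h_j}{h_{j-1}}\Big)\le1+\sum_{j=2}^T\Big(2j-1-2\sqrt{j(j-1)}\Big)=\Lambda_T .$$

**Lower bound.** We use *clumps* of points that share a label, as in Garnett et al. (2012) and Jiang et al. (2017). For each $j\le T$, the pool contains $T$ disjoint clumps of size $j$. At most one clump consists of targets. A given clump of size $j$ is that clump with probability $\varepsilon/\sqrt j$, where $\varepsilon=T^{-2}$.

**Observation B.1.** *Every policy has $\mathbb E[\sqrt m\,]\le\varepsilon T$, where $m$ is the number of targets found.*

Fix the policy's random choices. Until its first discovery it follows a fixed sequence, which meets at most $T$ clumps. A clump of size $j$ in that sequence contributes at most $(\varepsilon/\sqrt j)\sqrt j=\varepsilon$.

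**Observation B.2.** $\mathrm{OPT}(\phi_k)\ge\varepsilon\sum_{b=1}^T\sqrt{\min\{b,k\}}$.

With $b$ queries left and no discovery so far, query a new clump of size $\min\{b,k\}$. If it is positive, query the rest of it. The successes are disjoint events, and adding their contributions gives the bound.

Let $s_j=\sqrt j-\sqrt{j-1}$. By (2), $\sqrt m=\sum_{k\le T}a_k\min\{m,k\}$ for $m\le T$, where $a_k\ge0$ and $\sum_{k\ge j}a_k=s_j$. Hence, for $b\le T$,
$$\sum_ka_k\sqrt{\min\{b,k\}}=\sum_{j\le b}s_j\sum_{k\ge j}a_k=\Lambda_b .$$
If $\pi$ has price $\rho$, the two observations give
$$\rho\,\varepsilon T\ge\rho\sum_ka_kV(\pi,\phi_k)\ge\sum_ka_k\mathrm{OPT}(\phi_k)\ge\varepsilon\sum_{b=1}^T\Lambda_b .$$
Thus $\rho\ge\Lambda_T-\frac1T\sum_{j\le T}(j-1)s_j^2$. Since $(j-1)s_j^2\le\frac14$, the result follows. ∎

## C Committing to a Utility

We prove Theorem 2.1. Let $M(p,q)$ be the following model with independent labels. There are $T$ *common* points, each in class $1$ with probability $p$. There are $T$ *novel* points, the $i$th in class $i+1$ with probability $q$. All remaining probability is on label $0$.

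**Lower bound.** Normalize $g(1)=1$, so that every novel query has expected gain $q$. Write $\sigma_m=g(m)-g(m-1)$, $\kappa=T^{1/3}$ and $\ell=\lceil2\kappa^2\rceil$. Let $L$ be the number of novel queries made.

*Case 1: $\sigma_\ell<1/\kappa$.* Use $M(1,1/\kappa)$. A policy has value $\mathbb E[g(T-L)+qL]$, and every common query from the $\ell$th on gains less than $q$. Optimal and one-step policies therefore make fewer than $\ell$ common queries.

They find at most $2\kappa^2+qT=3\kappa^2$ targets in expectation, while querying all common points finds $\kappa^3$. The loss under $\phi_T$ is at least $\kappa/3$.

*Case 2: $\sigma_\ell\ge1/\kappa$.* Use $M(p,q)$ with $p=1/\kappa$ and $q=1/(2\kappa^2)$. Let $Z$ be the number of class-$1$ points in the pool, and $Z'$ the number found. As $\mathbb E[Z]=\kappa^2$, the Chernoff bound gives
$$\delta=\Pr(Z\ge\ell)\le e^{-\kappa^2/3}.$$

When $Z<\ell$, the next common query always has expected gain at least $p\sigma_\ell\ge2q$. The one-step policy thus has $q\,\mathbb E[L]\le qT\delta\le\kappa^2\delta$.

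An optimal policy does at least as well as querying all common points, so $q\,\mathbb E[L]\ge\mathbb E[g(Z)-g(Z')]$. Now $\mathbb E[Z-Z']=p\,\mathbb E[L]$, and $g(Z)-g(Z')\ge(Z-Z')/\kappa$ when $Z<\ell$. Therefore
$$q\,\mathbb E[L]\ge\frac{p\,\mathbb E[L]-T\delta}\kappa=2q\,\mathbb E[L]-\kappa^2\delta .$$

For both policies, then, $q\,\mathbb E[L]\le\kappa^2e^{-\kappa^2/3}<2$. They find at most $3$ distinct classes in expectation, while querying all novel points finds $\kappa/2$. The loss under $\phi_1$ is at least $\kappa/6$.

**Upper bound.** Let $R=\lceil T^{1/3}\rceil$, and run the one-step policy for
$$g(m)=\min\{m,R\}+\tfrac1R\min\{m,R^2\}.$$
Fix $k\le T$. Put $\lambda=1$ if $k\le R^2$, and $\lambda=1/R$ otherwise. In both cases $g(m)\le2R\lambda\min\{m,k\}$ for all integers $m\ge0$.

Call a class *open* if its count is below $k/R$. A discovery in an open class raises $U_g$ by at least $\lambda$. A class that is not open already earns at least $k/R$ under $\phi_k$. With an optimal comparator for $\phi_k$ and $\mathbf z$ as in Lemma 3.2,
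$$\phi_k(\mathbf m^*)\le R\,\phi_k(\mathbf m_\tau)+\sum_{c\text{ open}}z_c .$$

Write $V$ for the policy's final value under $\phi_k$. By Lemma 3.2, each query raises $\mathbb E[U_g]$ by at least $\frac\lambda T(\mathrm{OPT}(\phi_k)-RV)$. Summing over the $T$ queries,
$$\lambda\,(\mathrm{OPT}(\phi_k)-RV)\le\mathbb E[U_g(\mathbf m_T)]\le2R\lambda V,$$
so $\mathrm{OPT}(\phi_k)\le3RV$. ∎

**The logarithm and the square root.** In $M(1,1/(2\sqrt T))$, the optimal policy for the square root queries only common points. Under $\ln(1+m)$ it earns $\ln(1+T)$, against $\frac{\ln2}2\sqrt T$ for the novel points.

In $M(1,T^{-2/3})$, the optimal policy for $\ln(1+m)$ makes at most $T^{2/3}/\ln2$ common queries. Under the square root it earns $O(T^{1/3})$, against $\sqrt T$ for the common points.

## D Extensions to Multilabel Search and Convex Sets

**Several labels per point.** Suppose each point belongs to a set of classes, and let $p_c(x\mid\mathcal D)$ be the probability that this set contains $c$. Let STS maximize $\sum_{c>j}p_c(x\mid\mathcal D)$.

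For $U\in\mathcal S$, the gain of a query is the sum of $\Delta_c$ over its classes, so (5) still holds. Both lemmas are unchanged, with independence meaning independence across points. Theorem 3.3 therefore holds over $\mathcal S$ with $J=1+\lceil\log_\beta K\rceil$.

**Convex sets.** The search guarantee also implies a deterministic one.

**Corollary D.1.** *Every nonempty compact convex set $P\subset[0,\infty)^K$ contains a point $\zeta$ such that*
$$\max_{z\in P}\sum_cf(z_c)\le(1+o(1))\frac{\ln K}{\ln\ln K}\sum_cf(\zeta_c)$$
*for all continuous nondecreasing concave $f$ with $f(0)=0$, as $K\to\infty$. The leading constant cannot be improved.*

*Proof.* Rescale so that $\sum_cz_c\le1$ on $P$, and let $z^1,z^2,\dots$ be dense in $P$. For each $T$, form a pool with $T$ independent points of class probabilities $z^i$ for each $i\le T$. Run STS for $T$ queries. The vector $\zeta^T=\mathbb E[\mathbf m_T]/T$ is a convex combination of the $z^i$, so it lies in $P$. It does not depend on $f$.

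Apply Theorem 3.3 to $\sum_cf(m_c/T)$, with $J=1+\lceil\log_\beta K\rceil$. By Jensen's inequality, for each $i\le T$,
$$\sum_c\mathbb E\,f\big(\mathrm{Bin}(T,z^i_c)/T\big)\le(\beta+J)\sum_cf(\zeta^T_c).$$
Let $T\to\infty$ along a subsequence on which $\zeta^T$ converges to some $\zeta$. The left side tends to $\sum_cf(z^i_c)$. Density, continuity and the choice of $\beta$ in Sect. 3.2 give the upper bound.

For tightness, use the parameters of Appx. A with $N=K$. Let $P$ be the convex hull of the vectors $(\gamma\beta)^{-i}\mathbf 1_{G_i}$, and let $f_i(x)=\min\{x,(\gamma\beta)^{-i}\}$. The optimum for $f_i$ is at least $\gamma^{-i}$. A convex combination with weights $w_l$ earns at most
$$\gamma^{-i}\Big(\frac1{\beta-1}+\sum_{l\ge i}\gamma^{i-l}w_l\Big).$$
The average of the factor in parentheses over $i$ is at most $(1+o(1))/J$, where $J=(1+o(1))\ln K/\ln\ln K$. ∎
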